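\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\BMC}{B_{\mathrm{MC}}}
\newcommand{\TMF}{T_{\mathrm{MF}}}
\newcommand{\WMF}{W_{\mathrm{MF}}}

\begin{document}

\title{Min-Cuts, Unions, and Strong Advancement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum $(s,t)$-cuts of a directed network are closed under union and intersection. We show that this fact alone makes the min-cut predicate regular and lets a concurrent-write PRAM advance all forbidden vertices of a cut in constant time and quadratic work, given a table that depends only on the network. The argument uses no flows or duality. The table can be built with polynomial work in the parallel time of one max-flow computation. Given any max-flow, it can also be built in constant time with exponential work. This proves the theorem of Streit and Garg that min-cuts are regular with strong $O(1)$-advancement given any max-flow, a statement that does not bound work. Their accompanying claim of linear work is false: we prove that, given only the network, a max-flow and a cut, polynomially many processors need $\Omega(\log n/\log\log n)$ time to find all forbidden vertices.
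\end{abstract}

\section{Introduction}
A network can have exponentially many minimum $(s,t)$-cuts (min-cuts), and an application may need one that obeys further constraints. Streit and Garg \cite{SG} approach this task through lattice-linear predicate detection \cite{CG,Garg}. One starts at the least cut and repeatedly moves \emph{forbidden} vertices to the source side. These are the vertices that must move if a solution is ever to be reached. Their main theorem \cite[Thm.~IV.2]{SG} says that the min-cut predicate is regular and, given any max-flow, has \emph{strong $O(1)$-advancement}: every forbidden vertex of a cut can be found and moved in constant parallel time.

Their proof quotes complementary slackness and inspects the edges crossing the cut. It shows that the vertices so found are forbidden, but not that all forbidden vertices are found. In general they are not (Example~\ref{ex:path}).

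We give a short proof that starts from a different place. Let $M(u)$ be the intersection of the min-cuts containing $u$. Since a union of min-cuts is a min-cut, the least min-cut above $S$, if there is one, is
\[
\bigcup_{u\in S}M(u).
\]
Advancement is therefore a single Boolean OR at each vertex. This argument needs one inequality for cut capacities, and it involves no residual graph or case analysis of edges.

Flows are needed only to fill in the table $M$, and Table~\ref{tab} lists three ways to do so. The first two use polynomial work and are run once per network. The third takes constant time, so it proves the theorem of \cite{SG} as stated, even if the table is charged to the advancement. Its work is exponential, whereas the text of \cite{SG} claims work linear in the number of edges. We do not prove that claim, because it is false. Without precomputation beyond the max-flow, no algorithm achieves both constant time and polynomial work.

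\begin{table}[t]
\centering
\caption{Costs on a CRCW PRAM for $n$ nonterminal vertices. $\TMF$ and $\WMF$ are the time and work of computing a max-flow value.}\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Task} & \textbf{Also given} & \textbf{Time} & \textbf{Work}\\
\hline\hline
Advance a cut & $M$ & $O(1)$ & $O(n^2)$\\
\hline
Build $M$ & nothing & $O(\TMF)$ & $O(n^2\WMF)$\\
Build $M$ & a max-flow & $O(\log n)$ & $O(n^3\log n)$\\
Build $M$ & a max-flow & $O(1)$ & $O(2^nn^2)$\\
\hline
\end{tabular}
\end{table}

\subsection{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. The results then come in this order:
\begin{itemize}
\item Section~\ref{sec:regular} gives the advancement argument (Theorem~\ref{thm:main}), builds the table, and obtains the statement of \cite{SG} (Corollary~\ref{cor:SG}).
\item Section~\ref{sec:lower} proves the lower bound (Theorem~\ref{thm:lower}), the only place where we rely on a nonelementary outside result.
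\item Section~\ref{sec:applic} recovers the time bounds of \cite{SG} for irreducible min-cuts and for $k$-transition constraints, with larger work.
\end{itemize}

\section{Related Work}\label{sec:related}
Our ingredients are classical. Closure of min-cuts under union and intersection appears in Ford and Fulkerson \cite{FF}, and its derivation from submodularity is standard. Describing a ring of sets by the least member containing each point goes back to Birkhoff \cite{Birkhoff}. The same idea underlies the slicing of regular predicates by Mittal and Garg \cite{MG}. Minimizing over the sets that contain one given element and omit another is also a familiar device, see \cite{GR}.

The closest earlier result is due to Picard and Queyranne \cite{PQ}, who identify min-cuts with the closed sets of a residual graph. A proof of Theorem~\ref{thm:main} can be assembled from their description, but the theorem does not need it. We use their criterion only to build the table from a supplied flow, and we prove it there.

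The sets $M(u)$ occur in \cite{SG} as irreducible min-cuts, which are computed by means of advancement. We reverse that order and obtain advancement from the irreducibles. Our lower bound places the usual reduction from parity to reachability (cf.\ \cite{FSS}) inside the network used for the hardness proof in \cite{SG}, and then applies a theorem of Beame and H\aa stad \cite{BH}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Max-Flows and Min-Cuts}
A \emph{network} is a directed graph $(V,E)$ with $m$ edges, real capacities $c\ge0$, a source $s$ with no entering edge, a sink $t$ with no leaving edge, and $n\ge1$ other vertices, called \emph{nonterminals}. Capacities and flows are zero on non-edges. We identify a \emph{cut} with its source side, a set $S\subseteq V$ with $s\in S$ and $t\notin S$, and order cuts by inclusion. The capacity of $S$ is
\[
c(S)=\sum_{u\in S,\;v\notin S}c(u,v).
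\]
The predicate $\BMC$ holds on the cuts of least capacity.

A \emph{flow} $f$ satisfies $0\le f\le c$ and is conserved at the nonterminals. Its value $|f|$ is the amount leaving $s$. Let $\TMF$ and $\WMF\ge n+m$ bound the parallel time and work of computing the max-flow value, which is the min-cut capacity, on $n+2$ vertices and at most $m+2$ edges.

\subsection{Lattice-Linearity}
Let $B$ be a predicate on cuts. A nonterminal $v$ is \emph{forbidden} in $S$ if no cut $X\supseteq S$ satisfying $B$ has $v$ on the same side as $S$ does. Replacing $X\supseteq S$ by $X\subseteq S$ defines \emph{dual-forbidden}. The predicate is \emph{lattice-linear} if every cut that fails it has a forbidden vertex. It is \emph{regular} if every such cut has a dual-forbidden vertex as well.

\begin{definition}[{\cite[Def.~III.4]{SG}, for cuts}]
A lattice-linear predicate has \emph{strong $\tau$-advancement} if, given any cut $S$, all its forbidden vertices can be identified and moved to the source side in time $\tau$.
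\end{definition}

If no satisfying cut contains $S$, then every nonterminal is forbidden, and the procedure reports this by returning $\bot$.

No machine model is named in \cite{SG}, but its constant-time set updates use concurrent writes. We use the CRCW PRAM in which processors writing to the same cell write the same value. Adding or comparing two capacities takes unit time, as does reading a bit field of a processor's own index. Sets are stored as bit arrays.

\section{Min-Cuts are Regular}\label{sec:regular}
For $u\in V$, let $M(u)$ be the intersection of all min-cuts containing $u$, with $M(u)=V$ if there are none. The \emph{table} $M$ consists of these $n+2$ sets. Algorithm~\ref{alg} takes the union of the rows indexed by a cut.

\begin{algorithm}[t]
\caption{Advancing a Cut}\label{alg}
\DontPrintSemicolon
\KwIn{The table $M$ and a cut $S$.}
\KwOut{The least min-cut containing $S$, or $\bot$.}
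$S^+\gets\varnothing$\;
\ForEach{$(u,v)\in V\times V$ in parallel}{
\lIf{$u\in S$ and $v\in M(u)$}{put $v$ in $S^+$}
}
\leIf{$t\in S^+$}{\Return $\bot$}{\Return $S^+$}
\end{algorithm}

\begin{theorem}\label{thm:main}
In every network, $\BMC$ is regular. Given the table $M$, Algorithm~\ref{alg} performs strong $O(1)$-advancement with $O(n^2)$ work.
\end{theorem}
\begin{proof}
Any two cuts satisfy
\[
c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y),
\]
since the right side exceeds the left by the capacity of the edges between $X\setminus Y$ and $Y\setminus X$. Hence min-cuts are closed under intersection and union. In particular, each $M(u)$ is a min-cut or equals $V$.

Fix a cut $S$ and let $S^+=\bigcup_{u\in S}M(u)\supseteq S$. By the definition of $M$, every min-cut containing $S$ contains $S^+$. If $t\in S^+$, there is no such min-cut, and every nonterminal is forbidden. Otherwise $S^+$ is a union of min-cuts, so it is the least min-cut containing $S$. Then the vertices of $S^+\setminus S$ are forbidden, and $S^+$ itself shows that no others are. Thus Algorithm~\ref{alg} advances exactly the forbidden vertices, using one processor per pair $(u,v)$ for constant time.

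In both cases $S$ has a forbidden vertex unless it is a min-cut. The complements of min-cuts are also closed under union and intersection, so the same argument with $s$ and $t$ exchanged gives a dual-forbidden vertex. Hence $\BMC$ is regular.
\end{proof}

\subsection{Building the Table}
By definition,
\begin{equation}\label{eq:entry}
v\notin M(u)\iff\text{some min-cut contains $u$ and omits $v$.}
\end{equation}
These questions are independent, so all can be asked at once.

\begin{proposition}\label{prop:table}
The table can be built in $O(\TMF)$ time with $O(n^2\WMF)$ work.
\end{proposition}
\begin{proof}
Add $1$ to the capacities of $(s,u)$ and $(v,t)$, creating these edges if necessary and ignoring loops. A cut keeps its capacity if it contains $u$ and omits $v$, and otherwise its capacity rises. By \eqref{eq:entry}, $v\notin M(u)$ exactly when the min-cut capacity is unchanged. Compute that capacity in parallel for the original network and all $(n+2)^2$ modified ones.
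\end{proof}

So advancement takes constant time after a precomputation lasting as long as one max-flow. Suppose instead that we are handed a single max-flow $f$ and may compute no other. Call an ordered pair $(u,v)$ \emph{residual} if $f(u,v)<c(u,v)$ or $f(v,u)>0$. The pair \emph{leaves} $X$ if $u\in X$ and $v\notin X$.

\begin{lemma}[\cite{FF,PQ}]\label{lem:test}
A cut is a min-cut if and only if no residual pair leaves it.
\end{lemma}
\begin{proof}
Summing flow conservation over a cut $X$ gives
\[
c(X)-|f|=\sum_{u\in X,\;v\notin X}\bigl(c(u,v)-f(u,v)+f(v,u)\bigr).
\]
Each term is nonnegative, and is positive exactly for a residual pair. The set reachable from $s$ along residual pairs omits $t$, since otherwise more flow could be sent along a path. It is thus a cut on which the sum vanishes. So the min-cuts are exactly the cuts on which the sum vanishes.
\end{proof}

\begin{corollary}[{\cite[Thm.~IV.2]{SG}}]\label{cor:SG}
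In every network, $\BMC$ is regular and has strong $O(1)$-advancement given any max-flow. No further precomputation is needed, and the work is $O(2^nn^2)$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} it suffices to build $M$ in constant time. Start with every row equal to $V$ and every cut unmarked. Assign a processor to each cut $X$ and pair $(u,v)$ leaving $X$. In one step, it marks $X$ if $(u,v)$ is residual. In the next, it deletes $v$ from $M(u)$ if $X$ is unmarked. The unmarked cuts are the min-cuts by Lemma~\ref{lem:test}, so the table is correct by \eqref{eq:entry}.
\end{proof}

The same flow also yields the table with polynomial work. Let $R(u)$ be the set reachable from $\{s,u\}$ along residual pairs. By Lemma~\ref{lem:test}, every min-cut containing $u$ contains $R(u)$, and $R(u)$ is a min-cut unless it contains $t$. So $M(u)=R(u)$ if $t\notin R(u)$, and $M(u)=V$ otherwise. Squaring the reflexive Boolean matrix of residual pairs $\lceil\log_2(n+2)\rceil$ times finds all these sets in $O(\log n)$ time with $O(n^3\log n)$ work.

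\section{A Max-Flow Alone is Not Enough}\label{sec:lower}
Algorithm~1 of \cite{SG} is designed to return the heads of the residual pairs leaving $S$. Section~V-A of that paper asserts that this finds all forbidden vertices in $O(1)$ time and $O(m)$ work.

\begin{example}\label{ex:path}
Take the path $s,v_1,\dots,v_n,t$ with $n\ge2$. Give the last edge capacity $1$ and the others capacity $2$. The only min-cut is $V\setminus\{t\}$, so every $v_i$ is forbidden in $\{s\}$. The scan of residual pairs finds only $v_1$, and it must be repeated $n$ times to reach the min-cut.
\end{example}

No other algorithm meets the asserted bounds either. We use the theorem of Beame and H\aa stad \cite{BH} that a CRCW PRAM with $\ell^{O(1)}$ processors needs $\Omega(\log\ell/\log\log\ell)$ time to compute the parity of $\ell$ input bits. Their bound allows unlimited memory and arbitrary local computation.

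\begin{theorem}\label{thm:lower}
A CRCW PRAM with $n^{O(1)}$ processors, given only a network, a max-flow and a cut, needs $\Omega(\log n/\log\log n)$ time in the worst case to decide whether a specified vertex is forbidden for $\BMC$. This holds even for acyclic networks with unit capacities, $O(n)$ edges and a unique max-flow.
\end{theorem}
\begin{proof}
Given bits $x_1,\dots,x_\ell$, take the $n=2\ell+2$ nonterminals $w_{i,b}$ with $0\le i\le\ell$ and $b\in\{0,1\}$. Give each an edge from $s$ and an edge to $t$. Add the \emph{links}
\[
w_{i-1,b}\to w_{i,\,b\oplus x_i}\qquad(1\le i\le\ell,\ b\in\{0,1\}).
\]
All capacities are $1$. The flow that is $0$ on links and $1$ elsewhere saturates the edges at $s$, so it is maximum. Any max-flow saturates all edges at $s$ and $t$, and hence restricts to a circulation on the links. These are acyclic, so the max-flow is unique. The network and flow can be written down from $x$ in constant time with polynomially many processors.

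Each nonterminal contributes exactly one of its two terminal edges to any cut. So $c(X)$ is $n$ plus the number of links leaving $X$, and the min-cuts are the cuts that no link leaves. The least min-cut containing $S=\{s,w_{0,0}\}$ is therefore
\[
S\cup\{w_{i,\,x_1\oplus\dots\oplus x_i}\mid 1\le i\le\ell\}.
\]
Thus $w_{\ell,1}$ is forbidden in $S$ exactly when $x$ has odd parity, and the bound of \cite{BH} applies.
\end{proof}

Hence the work in Corollary~\ref{cor:SG} cannot be made polynomial. With polynomial work, the $O(\log n)$ time for building $M$ from a max-flow is optimal up to a factor $O(\log\log n)$.

\section{Applications of the Table}\label{sec:applic}

\subsection{Irreducibles}
A min-cut is \emph{irreducible} if it is not a union of two strictly smaller min-cuts. Every min-cut $S$ equals $\bigcup_{u\in S}M(u)$, so an irreducible one is a row of $M$. Conversely, if $M(u)$ is a union of two min-cuts, one of them contains $u$ and so equals $M(u)$. The irreducibles are therefore the rows other than $V$. Proposition~\ref{prop:table} lists them, possibly with repeats, in $O(\TMF)$ time with $O(n^2\WMF)$ work.

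\subsection{$k$-Transition Constraints}
Following \cite{SG}, a predicate is \emph{$k$-transition} if its truth value changes at most $k$ times along any chain of cuts.

\begin{corollary}
Let $B$ be lattice-linear and $k$-transition, with $k\ge1$, and let it have strong $T_B$-advancement using $W_B$ work. One can find the least min-cut satisfying $B$, or report that there is none, in $O(\TMF+kT_B)$ time with $O(n^2\WMF+k(n^2+W_B))$ work.
\end{corollary}
\begin{proof}
Advancing $S$ for $B$ does not change the set of satisfying cuts above it. So, unless it returns $\bot$, it leaves no forbidden vertex, and the resulting cut satisfies $B$.

Build $M$ by Proposition~\ref{prop:table} and start from $\{s\}$. In each round, advance first for $\BMC$ and then for $B$. Stop if either step returns $\bot$ or the second changes nothing. Every solution contains the current cut throughout, so the outcome is correct. Each round before the last produces a cut failing $B$ and then a larger cut satisfying it. After $j$ such rounds we have a chain with $2j-1$ transitions, so $j\le(k+1)/2$.
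\end{proof}

The time bound is that of \cite[Thm.~V.3]{SG}. The smaller work bound $O(\WMF+k(m+W_B))$ stated there relies on the claim refuted in Section~\ref{sec:lower}, and we do not recover it.

\section{Conclusion}
Closure under intersection makes the least min-cut above a cut well defined whenever one exists. Closure under union lets it be assembled from one table row per vertex, which is all that constant-time advancement requires. With polynomially many processors, the table needs more than constant time even when a max-flow is given, but it is built only once. We leave open whether, after polynomial precomputation, the $O(n^2)$ work per advancement can be reduced to $O(n+m)$ while keeping constant time.

\end{document}
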